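\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dnx}{n_\mathrm{x}}
\newcommand{\dnu}{n_\mathrm{u}}
\newcommand{\dny}{n_\mathrm{y}}
\newcommand{\dnp}{n_\mathrm{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ext}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Lossless Direct Parameterizations of Stable and Robust LPV State-Space Models via a Scheduling Filter}
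\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives two direct parameterizations of \emph{linear parameter-varying state-space} (LPV-SS) models that do not require a constant quadratic storage function. An unconstrained model is rescaled by a scalar, which a complex Riccati filter computes from the scheduling signal. For all parameter values, the result is contracting and, in the second parameterization, also $\gamma$-Lipschitz. Conversely, every model with bounded static coefficients that has these properties strictly on some set of scheduling trajectories is reproduced exactly on that set. One scalar parameter is added, and the filter forgets its past exponentially. For $n$ states the filter has order $n(n+1)$, and we give a Lipschitz problem with restricted scheduling for which every continuous filter needs at least half of this order. A second-order example is reproduced exactly, whereas static models of any order that certify the same bound by a constant quadratic storage function have an asymptotic normalized error above 95\%.
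\end{abstract}

\section{Introduction}\label{s:intro}
A model that is learned from data is usually simulated under conditions that the data did not cover. It is therefore useful to build known properties of the system, such as stability or a gain bound, into the model class. This has a cost when the property is enforced through a sufficient condition, because the class may then exclude the very system that generated the data.

We study this issue for \emph{linear parameter-varying state-space} (LPV-SS) models, whose matrices depend on a measured scheduling signal $p$. A \emph{direct} parameterization maps every vector of free parameters to a model with the desired property, so that training needs no constraints. Such maps are known for recurrent networks~\cite{Revay}, for time-invariant state-space layers~\cite{Massai,Zakwan} and for quadratically stable LPV input-output models~\cite{Kon}. Our starting point is the work of Verhoek, Wang and T\'oth~\cite{VWT}. Their Theorems~1 and~2 use the Cayley transform to parameterize the LPV-SS models whose contraction or Lipschitz bound is certified by one constant quadratic storage function.

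The theory of switched systems shows that such certificates are conservative~\cite{AndoShih}. Exact conditions use storage functions that depend on a window of scheduling values~\cite{LeeDullerud} or that are squares of general norms~\cite{Philippe}. However, the complexity of the required Lyapunov function is unbounded in the standard families, even in a fixed dimension~\cite{AhmadiJungers,Mason}, and the set of stable pairs of matrices is not semialgebraic~\cite{Kozyakin}. These conditions therefore lead to hierarchies of growing size. To our knowledge, no direct parameterization with a certificate of fixed size covers all contracting LPV-SS models, or all those whose Lipschitz bound is below a given level.

In this work, we construct such parameterizations for models with bounded coefficients. Instead of learning the storage function, we compute it from past scheduling values by a filter of fixed order, and we scale the model down whenever the resulting dissipation inequality would fail. Our main result is that, for a suitable value of one scalar parameter, no scaling occurs if the model already meets the specification strictly. This also holds when the specification is met only on a restricted set of trajectories, such as the rate-bounded ones, and this set need not be known. The price is that the model class also contains models with dynamic scheduling dependence. We show that finite formulas in a fixed window of scheduling values cannot achieve the same, and that the order of our filter is within a factor two of the minimum for the Lipschitz problem.

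Several ingredients come from elsewhere. Forward Riccati recursions are a classical source of causal storage functions, see, e.g.,~\cite{LeeDullerud}. We run the recursion at a \emph{complex} parameter. It then preserves and contracts the matrix upper half-plane, an effect that is well known for Jacobi operators~\cite{Froese,SchulzBaldes}. Its real part is accurate to second order, as in complex-step differentiation~\cite{Squire}. Enforcing an energy balance online is the idea of time-domain passivity control~\cite{Hannaford}. There the correction depends on the input and output, whereas ours depends on $p$ alone and hence preserves incremental properties.

Section~\ref{s:problem} formulates the problem, and Section~\ref{s:main} contains the parameterizations and the lower bounds. Section~\ref{s:example} quantifies the improvement over~\cite{VWT} on an example, and Section~\ref{s:concl} concludes.

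\subsubsection*{Notation}
We write $\N=\{0,1,\dots\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. For a complex symmetric $Z$, the real symmetric matrices $\re Z=(Z+Z^*)/2$ and $\im Z=(Z-Z^*)/(2\ii)$ are its entrywise real and imaginary parts. We set $\ext{Z}:=\diag(Z,I)$, where the size of $I$, possibly zero, follows from the context. For a real symmetric $P$, the matrix $[P]_c$ is obtained by raising all eigenvalues below $c$ to $c$.

\section{Problem Statement}\label{s:problem}
We consider models of the form
\begin{equation}\label{eq:lpv}
\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}
=W_t\begin{bmatrix}x_t\\ u_t\end{bmatrix}+b(p_t),\quad
W_t=\begin{bmatrix}A_t&B_t\\ C_t&D_t\end{bmatrix},
\end{equation}
with $t\in\N$, $x_t\in\R^{\dnx}$, $u_t\in\R^{\dnu}$, $y_t\in\R^{\dny}$ and an exogenous scheduling signal $p_t\in\PP\subseteq\R^{\dnp}$. The model is \emph{static} if $W_t=W(p_t)$, which is the case treated in~\cite{VWT}. It has a \emph{scheduling filter of order $q$} if
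\begin{equation}\label{eq:filter}
\xi_{t+1}=f(\xi_t,p_t),\qquad W_t=h(\xi_t,p_t),
\end{equation}
where $\xi_t$ evolves in a subset of $\R^q$ and $\xi_0$ is fixed. Such a model is static in the extended scheduling variable $(\xi_t,p_t)$. Throughout, $\cP\subseteq\PP^\N$ is an arbitrary set of scheduling trajectories.

\begin{defn}
The model \eqref{eq:lpv} is \emph{contracting on $\cP$ with rate $\rho\in(0,1)$} if there is a $K\ge1$ such that
\begin{equation}\label{eq:contr}
\|A_{t-1}\cdots A_s\|\le K\rho^{t-s}
\end{equation}
for all $p\in\cP$ and $t\ge s\ge0$. Equivalently, solutions with the same $u$ and $p$ approach each other at this rate, uniformly in the initial time.
\end{defn}

\begin{defn}
The model \eqref{eq:lpv} is \emph{$\gamma$-Lipschitz on $\cP$} if the differences $\Delta u,\Delta y$ of any two solutions with the same $x_0$ and the same $p\in\cP$ satisfy
\begin{equation*}
\sum_{t=0}^T\|\Delta y_t\|^2\le\gamma^2\sum_{t=0}^T\|\Delta u_t\|^2,\quad\forall T\in\N.
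\end{equation*}
\end{defn}

Fix $\alpha\in(0,1]$ and $\gamma>0$, and let $\Gamma:=\diag(I_{\dnx},\gamma I_{\dnu})$. The two parameterizations of~\cite{VWT} describe the static models for which some $\mathcal X\succ0$ satisfies, for all $p\in\PP$, respectively
\begin{align}
\alpha^2\mathcal X-A(p)^\top\mathcal XA(p)&\succ0,\label{eq:oldc}\\
\diag(\mathcal X,\gamma^2I)-W(p)^\top\ext{\mathcal X}W(p)&\succ0.\label{eq:oldg}
\end{align}
We want to replace these sufficient conditions by the properties themselves.

\begin{prob}\label{prob}
Consider either of the specifications
\begin{itemize}
\item[(C)] contracting with some rate $\rho<\alpha$,
\item[(L)] contracting, and $\gamma'$-Lipschitz for some $\gamma'<\gamma$.
\end{itemize}
Construct a model from an unconstrained mapping $\phi$ on $\PP$ and finitely many unconstrained scalars, such that
\begin{enumerate}
\item it always meets the specification on $\PP^\N$, and
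\item for every $\cP$ and every static model with bounded $W$ that meets the specification on $\cP$, some choice of the parameters gives $W_t=W(p_t)$ for all $p\in\cP$, $t\in\N$.
\end{enumerate}
\end{prob}

We call a parameterization with the second property \emph{lossless}. As in~\cite{VWT}, the mapping $\phi$ is arbitrary in the theorems. For training, it can be taken to be affine or a neural network.

\section{Main Results}\label{s:main}
We begin with a sufficient condition for the specifications and a margin that they imply. The parameterizations enforce the former and leave models with the latter unchanged. We then study the memory of the filter.

\subsection{Stable and robust LPV-SS models}
The first condition is the standard time-varying version of \eqref{eq:oldc} and \eqref{eq:oldg}.

\begin{prop}\label{prop:suff}
Let $c_1,c_2>0$, and let each $p\in\cP$ be assigned a sequence of matrices $c_1I\preceq P_t\preceq c_2I$. If always
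\begin{equation}\label{eq:condc}
\|P_{t+1}^{-1/2}A_tP_t^{1/2}\|\le\rho<1,
\end{equation}
then \eqref{eq:lpv} is contracting on $\cP$ with rate $\rho$. If always
\begin{equation}\label{eq:condg}
\|\ext{P_{t+1}}^{-1/2}W_t\Gamma^{-1}\ext{P_t}^{1/2}\|\le\beta<1,
\end{equation}
then it is contracting with rate $\beta$ and $\beta\gamma$-Lipschitz on $\cP$.
\end{prop}
\begin{proof}
Multiplying the matrices in \eqref{eq:condc} gives \eqref{eq:contr} with $K=\sqrt{c_2/c_1}$. The upper left block of the matrix in \eqref{eq:condg} is the matrix in \eqref{eq:condc}, so \eqref{eq:condg} also gives contraction. With $\mathcal V_t=\Delta x_t^\top P_t^{-1}\Delta x_t$, it further gives
\[
\mathcal V_{t+1}+\|\Delta y_t\|^2\le\beta^2\mathcal V_t+\beta^2\gamma^2\|\Delta u_t\|^2 .
\]
Summing over $t$ with $\mathcal V_0=0$ proves the Lipschitz bound.
\end{proof}

In the converse direction, a model that meets the specification tolerates small disturbances on its state. Consider matrices $V_\tau,\dots,V_T$, partitioned like $W_t$, and the system
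\begin{equation}\label{eq:aug}
\begin{bmatrix}x_{k+1}\\ y_k\end{bmatrix}=V_kz_k+\begin{bmatrix}v_{k+1}\\0\end{bmatrix},\quad
z_k=\begin{bmatrix}x_k\\ u_k\end{bmatrix},\quad x_\tau=v_\tau .
\end{equation}
We allow $u$ and $y$ to have dimension zero.

\begin{defn}\label{def:margin}
The sequence $V_\tau,\dots,V_T$ has \emph{margin} $\mu\in(0,1)$ if the quadratic form
\[
J_t:=\sum_{k=\tau}^{t}\frac{\|v_k\|^2}{\mu}
+\sum_{k=\tau}^{t-1}\big(\|u_k\|^2-(1+\mu)\|y_k\|^2-\mu\|z_k\|^2\big)
\]
satisfies $J_t>\mu\|x_t\|^2$ for all $\tau\le t\le T+1$ and all nonzero $(v_\tau,\dots,v_t,u_\tau,\dots,u_{t-1})$.
\end{defn}

\begin{prop}\label{prop:margin}
Suppose that $\|V_k\|\le w$ with $w\ge1$, that the upper left blocks satisfy \eqref{eq:contr} for $\tau\le s\le t\le T+1$, and that for $v=0$ the map $u\mapsto y$ on $[\tau,T]$ has $\ell_2$-gain at most $g\in[0,1)$. Then the sequence has margin
\begin{equation}\label{eq:mu}
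\mu=\frac{(1-g)(1-\rho)^2}{5w^2K^2}.
\end{equation}
\end{prop}
\begin{proof}
Let $c=wK/(1-\rho)\ge1$. Fix $t$ and stack $x,v$ over $[\tau,t]$ and $u,y$ over $[\tau,t-1]$. Superposition and Young's convolution inequality give $\|x\|\le c(\|u\|+\|v\|)$ and $\|y\|\le g\|u\|+c\|v\|$. By convexity of the square, $\|y\|^2\le g\|u\|^2+c^2\|v\|^2/(1-g)$. Hence
\begin{multline*}
(1+\mu)\|y\|^2+\mu\|x\|^2+\mu\|u\|^2\\
\le(g+4\mu c^2)\|u\|^2+\frac{4c^2}{1-g}\|v\|^2 .
\end{multline*}
For $\mu=(1-g)/(5c^2)$, the two coefficients on the right are strictly smaller than $1$ and $1/\mu$, respectively.
\end{proof}

\subsection{Model parameterization via a complex Riccati filter}
For $\eps\in(0,1)$, let
\[
\omega=(1+\ii)\eps,\qquad\beta=1-\eps^2,\qquad\kappa=3\eps^{-3}.
\]
We define a causal map $\cN_\eps$ from a sequence of real matrices $(\tilde V_t)$ to a sequence $(\hat V_t)$ of the same size. First, large matrices are saturated:
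\begin{equation}\label{eq:sat}
V_t=\begin{bmatrix}F_t\\ H_t\end{bmatrix}:=\frac{\tilde V_t}{\max\{1,\eps\|\tilde V_t\|\}},
\end{equation}
where $F_t$ has $\dnx$ rows. Second, starting from $Z_0=\omega I$, we run the filter
\begin{equation}\label{eq:ric}
\begin{aligned}
Q_t&=(1+\omega)H_t^\top H_t+\omega I,\\
\Omega_t&=\ext{Z_t}^{-1}-Q_t,\\
Z_{t+1}&=F_t\Omega_t^{-1}F_t^\top+\omega I .
\end{aligned}
\end{equation}
Third, with $P_t=[\re Z_t]_{\eps/2}$, we set
\begin{equation}\label{eq:out}
\begin{aligned}
M_t&=\ext{P_{t+1}}^{-1/2}V_t\ext{P_t}^{1/2},\\
\hat V_t&=V_t/\max\{1,\|M_t\|/\beta\}.
\end{aligned}
\end{equation}

For real $\omega$, \eqref{eq:ric} is a bounded-real Riccati recursion, which can break down when the gain is too large. For our complex $\omega$ it never does. By Lemma~\ref{lem:filter} in the Appendix, all inverses exist and $Z_t$ stays in the compact convex set
\[
\cZ:=\{Z=Z^\top\in\mathbb C^{\dnx\times\dnx}\mid \im Z\succeq\eps I,\ \|Z\|\le\kappa\}.
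\]
Consequently, for every input sequence,
\begin{equation}\label{eq:sound}
\tfrac{\eps}{2}I\preceq P_t\preceq\kappa I,\qquad
\|\ext{P_{t+1}}^{-1/2}\hat V_t\ext{P_t}^{1/2}\|\le\beta .
\end{equation}
It remains to show that $\cN_\eps$ does not alter sequences with a margin. The reason is that $\re\omega$ creates a slack of order $\eps$ in the dissipation inequality, whereas $\im\omega$ changes $\re Z_t$ only by order $\eps^2$, uniformly in time.

\begin{prop}\label{prop:exact}
Suppose that $\tilde V_\tau,\dots,\tilde V_T$ has margin $\mu$ and that $\eps\le\mu^3/16$. Let $\ell=0$ if $\tau=0$, and $\ell=36\mu^{-2}\ln(1/\eps)$ otherwise. Then $\hat V_t=\tilde V_t$ for $\tau+\ell\le t\le T$, whatever the matrices before time $\tau$ are.
\end{prop}
\begin{proof}
Note that $\mu\ge16\eps$. By Lemma~\ref{lem:key}, $\|\tilde V_t\|\le1/\mu$, so $V_t=\tilde V_t$ on $[\tau,T]$. Let $Z'$ solve \eqref{eq:ric} from $Z'_\tau=\omega I$. We claim that
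\begin{equation}\label{eq:close}
\|Z_t-Z'_t\|\le\eps^3,\qquad\tau+\ell\le t\le T+1.
\end{equation}
If $\tau=0$, then $Z=Z'$. Otherwise, \eqref{eq:key1} allows us to apply Lemma~\ref{lem:filter} with $a=3\eps^{-4}$ and $a'=2\mu^{-2}$. Since $\|Z_\tau-Z'_\tau\|\le2\kappa$, we get
\[
\|Z_t-Z_t'\|\le\frac{6\sqrt6}{\eps^5\mu}e^{-\mu^2(t-\tau)/4}\le\eps^{-6}e^{-\mu^2(t-\tau)/4},
\]
which proves \eqref{eq:close}.

Now let $\tau+\ell\le t\le T$. By \eqref{eq:key1} and \eqref{eq:close}, both $\re Z_t$ and $\re Z_{t+1}$ lie between $\frac\eps2I$ and $\frac2\mu I$, so they equal $P_t$ and $P_{t+1}$. Because $\eps^3(1+\|V_t\|^2)\le\eps/4$, \eqref{eq:key2} and \eqref{eq:close} yield
\[
V_t\ext{P_t}V_t^\top\preceq\ext{P_{t+1}}-\tfrac\eps2I\preceq\big(1-\tfrac{\eps\mu}{4}\big)\ext{P_{t+1}}.
\]
Thus $\|M_t\|^2\le1-4\eps^2\le\beta^2$, and $\hat V_t=V_t=\tilde V_t$.
\end{proof}

In both theorems below, the free parameters are
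\[
\phi:p\mapsto(\tilde W(p),b(p))\quad\text{and}\quad d\in\R,
\]
and $\eps=1/(1+e^{-d})$. The blocks of $\tilde W$ are denoted by $\tilde A,\dots,\tilde D$, and the static model $W_t=\tilde W(p_t)$ is called the \emph{nominal model}.

\begin{thm}\label{thm:c}
Define \eqref{eq:lpv} by
\begin{equation*}
(A_t)_{t\in\N}=\alpha\,\cN_\eps\big((\tilde A(p_t)/\alpha)_{t\in\N}\big),
\end{equation*}
with $H_t$ empty, and take $B_t,C_t,D_t$ from $\tilde W(p_t)$.
\begin{enumerate}
\item For all $\phi$ and $d$, the model is contracting on $\PP^\N$ with rate $\alpha\beta<\alpha$.
\item Let $\tilde A$ be bounded and $\cP\subseteq\PP^\N$. The nominal model meets (C) on $\cP$ if and only if there is a $d$ such that $W_t=\tilde W(p_t)$ for all $p\in\cP$ and $t\in\N$. In that case, every sufficiently negative $d$ has this property.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:sound}, condition \eqref{eq:condc} holds with $\rho=\alpha\beta$. This proves the first statement and the ``if'' part of the second. Conversely, let the nominal model be contracting on $\cP$ with rate $\rho<\alpha$. Apply Prop.~\ref{prop:margin} to $\tilde A(p_t)/\alpha$, with rate $\rho/\alpha$, no input or output, and $g=0$. It gives one margin $\mu$ for all $p\in\cP$ and all windows $[0,T]$. Prop.~\ref{prop:exact} with $\tau=0$ then gives $A_t=\tilde A(p_t)$ whenever $\eps\le\mu^3/16$.
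\end{proof}

\begin{thm}\label{thm:g}
Define \eqref{eq:lpv} by $W_t=\hat V_t\Gamma$, where
\begin{equation*}
(\hat V_t)_{t\in\N}=\cN_\eps\big((\tilde W(p_t)\Gamma^{-1})_{t\in\N}\big).
\end{equation*}
\begin{enumerate}
\item For all $\phi$ and $d$, the model is contracting with rate $\beta$ and $\beta\gamma$-Lipschitz on $\PP^\N$.
\item Let $\tilde W$ be bounded and $\cP\subseteq\PP^\N$. The nominal model meets (L) on $\cP$ if and only if there is a $d$ such that $W_t=\tilde W(p_t)$ for all $p\in\cP$ and $t\in\N$.
\end{enumerate}
More precisely, if the nominal model meets (L) on $\cP$ with constants $K,\rho,\gamma'$, and $\|\tilde W(p)\Gamma^{-1}\|\le w$ on $\PP$ with $w\ge1$, then it is reproduced on $\cP$ whenever
\begin{equation}\label{eq:thresh}
\eps\le\frac1{16}\left(\frac{(1-\gamma'/\gamma)(1-\rho)^2}{5w^2K^2}\right)^{3}.
\end{equation}
\end{thm}
\begin{proof}
Here \eqref{eq:sound} is condition \eqref{eq:condg}, which proves the first statement and the ``if'' part of the second. Conversely, for $p\in\cP$ the system with matrices $\tilde W(p_t)\Gamma^{-1}$ satisfies \eqref{eq:contr} and has gain at most $g=\gamma'/\gamma<1$. By Prop.~\ref{prop:margin}, it has the margin \eqref{eq:mu} on every window $[0,T]$. Since \eqref{eq:thresh} reads $\eps\le\mu^3/16$, Prop.~\ref{prop:exact} with $\tau=0$ completes the proof.
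\end{proof}

Thms.~\ref{thm:c} and~\ref{thm:g} solve Problem~\ref{prob}. If $\PP$ is compact and $W$ is continuous, then \eqref{eq:oldc} and \eqref{eq:oldg} hold with a uniform slack, and Prop.~\ref{prop:suff} with $P_t=\mathcal X^{-1}$ gives (C) and (L). All such models of~\cite{VWT} are therefore recovered. Moreover, the mapping $\phi$ that reproduces a model is its own coefficient function. An affine model needs only an affine $\phi$, and a network need not be enlarged to accommodate the guarantee.

\begin{remark}
In Thm.~\ref{thm:g} we have $W_t=s_t\tilde W(p_t)$ with $s_t\in(0,1]$, so the model has one additional scalar scheduling variable. It is generated by a filter \eqref{eq:filter} of order $\dnx(\dnx+1)$, which is continuous if $\phi$ is. Each step takes a fixed number of products, inversions and eigenvalue decompositions of matrices of size at most $\dnx+\max\{\dnu,\dny\}$. The guarantees concern the filtered model. They do not tell whether $s_t\equiv1$ for a trained $\phi$, so the filter must be kept when the model is used.
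\end{remark}

\subsection{Fading memory of the filter}
A filter that amplified errors in $p$, or remembered its initial state, would defeat the purpose of a contracting model. This does not happen, even if the nominal model is unstable.

\begin{thm}\label{thm:forget}
Let $\lambda=1-\eps^4/3$. There is a constant $c$, depending only on $\eps$ and the dimensions, such that any two runs of \eqref{eq:sat}--\eqref{eq:out} with arbitrary inputs and initial states in $\cZ$ satisfy
\[
\|\hat V_t-\hat V'_t\|\le c\lambda^t\|Z_0-Z_0'\|+c\sum_{k=0}^t\lambda^{t-k}\|\tilde V_k-\tilde V'_k\| .
\]
\end{thm}
\begin{proof}
The saturation \eqref{eq:sat} is a radial retraction onto a norm ball and hence $2$-Lipschitz. The map $(Z_t,V_t)\mapsto Z_{t+1}$ is smooth near the compact convex set $\cZ\times\{\|V\|\le1/\eps\}$, so it has a Lipschitz constant $c_0$ there. The map $(Z_t,V_t)\mapsto\hat V_t$ is also Lipschitz on this set. Indeed, $[\cdot]_{\eps/2}$ is the Frobenius projection onto $\{P\succeq\frac\eps2I\}$, and the remaining operations in \eqref{eq:out} are locally Lipschitz.

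Let $Z^{(k)}$ start from $Z'_0$ and be driven by $V'$ before time $k$ and by $V$ from time $k$ on. Then $Z^{(t)}_t=Z'_t$, and $Z^{(0)}$ has the same input as $Z$. The solutions $Z^{(k)}$ and $Z^{(k+1)}$ differ by at most $c_0\|V_k-V'_k\|$ at time $k+1$ and have the same input afterwards. Lemma~\ref{lem:filter} with $a=a'=3\eps^{-4}$ gives
\[
\|Z_t-Z'_t\|\le a\lambda^t\|Z_0-Z'_0\|+ac_0\sum_{k=0}^{t-1}\lambda^{t-k-1}\|V_k-V'_k\|,
\]
and the claim follows.
\end{proof}

Prop.~\ref{prop:exact} adds an exact form of forgetting. After any excursion of the scheduling signal, the scaling stops within $36\mu^{-2}\ln(1/\eps)$ steps (rounded up) of entering a window with margin $\mu\ge(16\eps)^{1/3}$.

\subsection{Necessity of the filter}
A set or map is called \emph{definable} if it can be described by a first-order formula over $\R$ with real constants, $+$, $\cdot$, $<$ and $\exp$. This covers fixed finite compositions of matrix arithmetic, Cayley transforms, and ReLU, tanh or logistic networks. By Wilkie's theorem~\cite{Wilkie}, a definable subset of $\R$ is a finite union of points and intervals. The first statement below is a variant of the obstruction in~\cite{Kozyakin}. The second allows the filter to be tailored to the model in any way.

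\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $\PP=\{0,1\}$ and $\dnx=2$. Suppose that $A_t=A_\theta(p_t,\dots,p_{t-\ell})$, with $p_t=0$ for $t<0$, where $\ell$ is fixed and $A_\theta$ is definable in $\theta\in\R^{n_\theta}$. If every $\theta$ gives a contracting model on $\PP^\N$, then some static $A(\cdot)$ that is contracting on $\PP^\N$ is obtained for no $\theta$, even up to a constant change of basis.
\item For every $n\ge1$, there are a static affine model with $\dnx=n$, $\dnu=\dny=1$ and compact $\PP$, and a set $\cP$ on which it meets (L), with the following property. Every model \eqref{eq:lpv}--\eqref{eq:filter} with continuous $f$ that has the same matrices on $\cP$ and is $\gamma$-Lipschitz on $\PP^\N$ has order $q\ge n(n+1)/2$.
\end{enumerate}
\end{thm}
\begin{proof}
1) Consider the pairs $(A(0),A(1))$ for which some $\theta$ and some invertible $U$ give $A_\theta(r_0,\dots,r_\ell)=UA(r_0)U^{-1}$ for all $r\in\{0,1\}^{\ell+1}$. They form a definable set of contracting pairs. If the claim were false, the set of all contracting pairs would be definable.

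Let $R_\varphi$ be the rotation by $\varphi\in[0,\pi]$, and take $A(0)=\rho R_\varphi$ and $A(1)=ae_1e_2^\top$ with $\rho\in(0,1)$ and $a>1$. Then
\[
A(1)A(0)^kA(1)=a\rho^k\sin(k\varphi)A(1),\qquad k\in\N.
\]
If $a\sup_k|\sin k\varphi|\le1$, every product of length $t$ has norm at most $a\rho^{(t-1)/2}$, because a nonzero product has no two adjacent factors $A(1)$. If $a|\sin k\varphi|>1$ for some $k$, then $A(1)A(0)^k$ has spectral radius above one for $\rho$ close to one. Hence, there is an $a>1$ for which the pair is contracting for all $\rho\in(0,1)$ if and only if $\sup_k|\sin k\varphi|<1$. The set of the corresponding values $\cos\varphi$ would thus be definable. However, the condition holds for $\varphi=\pi/j$ with $j$ odd and fails if $\varphi/\pi$ is irrational. The set is therefore countably infinite, which contradicts Wilkie's theorem.

2) Let $\PP=\{(r,c)\in\R^n\times\R^n\mid\|r\|\le2^n,\ \|c\|\le1\}$, and take $A=\frac12I$, $B=r$, $C=\gamma c^\top$ and $D=0$. For symmetric $S$ with $\|S\|=1$, let $R_S=(I+S/2)^{1/2}$. Define the trajectory $p^{S,c}$ by
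\[
p_t=(2^{n-1-t}R_Se_{t+1},0)\ \text{ for }t<n,\qquad p_n=(0,c),
\]
and $p_t=0$ for $t>n$. From $x_0=0$ we get $x_n=R_S(u_0,\dots,u_{n-1})^\top$, and only the output $y_n=\gamma c^\top x_n$ can be nonzero. The gain along $p^{S,c}$ is thus $\gamma\|R_Sc\|$. On
\[
\cP=\{p^{S,c}\mid\|S\|=1,\ Sc=-c,\ \|c\|\le1\}
\]
it is at most $\gamma/\sqrt2$, so (L) holds on $\cP$. Note that $p^{S,0}\in\cP$ for every $S$.

The filter state $\xi_n(S)\in\R^q$ depends continuously on $S$ and not on $c$. The matrices $S$ form the unit sphere of a normed space of dimension $n(n+1)/2$. If $q<n(n+1)/2$, the Borsuk--Ulam theorem gives an $S$ with $\xi_n(S)=\xi_n(-S)$. After exchanging $S$ and $-S$ if necessary, there is a unit vector $c$ with $Sc=-c$.

Run the filtered model along $p^{-S,c}$. Its matrices equal the static ones for $t<n$, because $p^{-S,0}\in\cP$. They also do at $t=n$, because $\xi_n(-S)=\xi_n(S)$ and $p^{S,c}\in\cP$. Its gain is therefore at least $\gamma\|R_{-S}c\|=\gamma\sqrt{3/2}$, a contradiction.
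\end{proof}

\begin{remark}
The order $\dnx(\dnx+1)/2$ can be attained if forgetting is not required. Take $\omega=\eps$ in \eqref{eq:ric} and replace $\Omega_t$ by $[\Omega_t]_\eps$. Then $\eps I\preceq Z_t\preceq\kappa I$, so \eqref{eq:sound} holds. Under the assumptions of Prop.~\ref{prop:exact} with $\tau=0$, \eqref{eq:real1} shows that the replacement has no effect, and \eqref{eq:real2} gives $\|M_t\|\le\beta$ as before. Thms.~\ref{thm:c} and~\ref{thm:g} therefore remain true. However, this real filter can lock. For $\eps\le1/4$ and the constant matrix $V=\begin{bsmallmatrix}1/2&0\\1&0\end{bsmallmatrix}$, which is contracting with zero gain, every $Z_t\ge1$ is mapped to the fixed point $\eps+1/(4\eps)$. There $\|M_t\|>1$, so the scaling never stops. This is why we use a complex $\omega$.
\end{remark}

\section{Example}\label{s:example}
One might hope to compensate for the conservatism of \eqref{eq:oldg} by using more states or a larger network. The following example shows that this can fail almost completely. The comparison is analytic, so it does not depend on a training algorithm.

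\subsection{Data-generation}
For $\PP=[0,1]$ and $\rho\in[2^{-1/2},1)$, consider the static affine system with $D=0$, $b=0$, $x_0=0$ and
\begin{equation}\label{eq:ex}
\begin{gathered}
A(p)=\rho\begin{bmatrix}1-p&p\\1-p&-p\end{bmatrix},\qquad
B=\frac{1-\rho}{2}\begin{bmatrix}1\\1\end{bmatrix},\\
C(p)=\begin{bmatrix}1-p&p\end{bmatrix}.
\end{gathered}
\end{equation}
The pair $A(0),A(1)$ is a standard example of the conservatism of quadratic stability, based on~\cite{AndoShih}. Let the $p_t$ be independent and uniform on $\{0,1\}$. Let $u$ be zero-mean, unit-variance white noise that is independent of $p$. There is no output noise.

\subsection{Considered model structures}
The first structure is that of Thm.~\ref{thm:g}, with $\gamma=1$, $\dnx=2$ and affine $\phi$. The absolute row sums of $A(p)$ and $C(p)$ are $\rho$ and $1$. Hence \eqref{eq:ex} is contracting on $\PP^\N$, and the coefficient of $u_{t-1-j}$ in $y_t$ is bounded by $a_j:=(1-\rho)\rho^j/2$. By Young's inequality, the system is $\frac12$-Lipschitz. It is thus reproduced with zero error for all sufficiently negative $d$.

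The second structure consists of all static models that satisfy \eqref{eq:oldg}, with any state dimension, coefficient functions, bias and deterministic initial state. It contains every model of~\cite[Thm.~2]{VWT}.

\subsection{Comparison of the results}
\begin{prop}\label{prop:ex}
For every $\gamma>0$ and $k\in\N$, the output $\hat y$ of any model in the second structure satisfies
\[
\liminf_{t\to\infty}\sqrt{\frac{\EE(y_t-\hat y_t)^2}{\EE y_t^2}}\ge\delta_k:=\rho^k-\frac{2\gamma\,2^{-k/2}}{1-\rho}.
\]
\end{prop}
\begin{proof}
After a change of basis, $\mathcal X=I$. The matrices of the model then satisfy $\|\hat A(p)\|\le1$, $\|\hat C(p)\|\le1$ and $\|\hat B(p)\|\le\gamma$. For $0\le j<t$, the coefficients of $u_{t-1-j}$ in $y_t$ and $\hat y_t$ are
\begin{align*}
g_j&=a_j\sigma_j,\qquad\sigma_j=\textstyle\prod_{s=t-j}^{t-1}(-1)^{p_{s+1}p_s},\\
\hat g_j&=\hat C(p_t)\hat A(p_{t-1})\cdots\hat A(p_{t-j})\hat B(p_{t-j-1}).
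\end{align*}
Averaging over one scheduling value at a time gives $\EE\sigma_j\hat g_j=\frac12\sum_{r=0}^1\hat C(r)\nu_j(r)$, where
\begin{align*}
\nu_0(r)&=\tfrac12\big(\hat B(0)+\hat B(1)\big),\\
\nu_{j+1}(r)&=\tfrac12\big(\hat A(0)\nu_j(0)+(-1)^r\hat A(1)\nu_j(1)\big).
\end{align*}
As in the Rudin--Shapiro construction~\cite{Rudin}, the parallelogram law gives $\sum_r\|\nu_{j+1}(r)\|^2\le\frac12\sum_r\|\nu_j(r)\|^2$. Hence $|\EE\sigma_j\hat g_j|\le\gamma2^{-j/2}$. For $j\ge k$, using $\rho\ge2^{-1/2}$,
\begin{align*}
\sqrt{\EE(g_j-\hat g_j)^2}&\ge\EE\,\sigma_j(g_j-\hat g_j)\\
&\ge a_j-\gamma2^{-j/2}\ge\delta_ka_{j-k}.
\end{align*}
We may assume that $\delta_k>0$. The contributions of different input samples to $y_t-\hat y_t$ are orthogonal to each other, and to those of the bias and the initial state. Therefore $\EE(y_t-\hat y_t)^2\ge\delta_k^2\sum_{j<t-k}a_j^2$, while $\EE y_t^2=\sum_{j<t}a_j^2$. Letting $t\to\infty$ proves the claim.
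\end{proof}

For $\rho=0.999$, $\gamma=1$ and $k=40$, we have $\delta_k>0.95$. For any fixed $\gamma$, the choice $k=\lceil(1-\rho)^{-1/2}\rceil$ gives $\delta_k\to1$ as $\rho\to1$. In this limit, the second structure does no better than the zero model, although the system is $\frac12$-Lipschitz.

\section{Conclusions}\label{s:concl}
Computing the storage function with a complex Riccati filter yields direct parameterizations that contain every bounded static LPV-SS model meeting a strict contraction or Lipschitz specification, on any set of scheduling trajectories. The filter has fading memory, and its order is optimal for the Lipschitz problem up to a factor two. The results assume exogenous scheduling and exact arithmetic. The threshold \eqref{eq:thresh} is not optimized and can be very small, and our sensitivity bounds deteriorate as $\eps\to0$. We have not studied the numerical behavior in training.

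\appendix
Three lemmas support Section~\ref{s:main}. The first is an explicit form of the half-plane contraction mentioned in Section~\ref{s:intro}. The second is a Redheffer-type estimate that is needed for the third.

\begin{lemma}\label{lem:filter}
If $Z_t\in\cZ$ and $\|V_t\|\le1/\eps$, then \eqref{eq:ric} is well defined and $Z_{t+1}\in\cZ$. Let $Z,Z'$ be two solutions in $\cZ$ with the same such input, and let $\im Z_k\preceq a\eps I$ and $\im Z'_k\preceq a'\eps I$ for $\tau\le k\le t$. Then
\[
\|Z_t-Z'_t\|\le\sqrt{aa'}\Big[\big(1-\tfrac1a\big)\big(1-\tfrac1{a'}\big)\Big]^{\frac{t-\tau}{2}}\|Z_\tau-Z'_\tau\|.
\]
The values $a=a'=3\eps^{-4}$ are always admissible.
\end{lemma}
\begin{proof}
If $X$ is complex symmetric and $\im X\succeq\eps I$ or $\im X\preceq-\eps I$, then $|x^*Xx|\ge\eps\|x\|^2$. Thus $X$ is invertible, $\|X^{-1}\|\le1/\eps$, and $\im X^{-1}=-X^{-1}(\im X)X^{-*}$. With $E=[\,I_{\dnx}\ \ 0\,]^\top$, this gives
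\[
-\im\Omega_t=EZ_t^{-1}(\im Z_t)Z_t^{-*}E^\top+\eps(H_t^\top H_t+I)\succeq\eps I .
\]
Hence $\|\Omega_t^{-1}\|\le1/\eps$ and $\|Z_{t+1}\|\le\eps^{-3}+\sqrt2\eps\le\kappa$. With $L_t=F_t\Omega_t^{-1}EZ_t^{-1}$, the same identity gives
\[
\im Z_{t+1}\succeq\eps I+L_t(\im Z_t)L_t^* .
\]
As $Z_{t+1}$ is symmetric, it belongs to $\cZ$.

The last inequality implies $L_k(\im Z_k)L_k^*\preceq(1-\frac1a)\im Z_{k+1}$ for $\tau\le k<t$. The product $\Phi=L_{t-1}\cdots L_\tau$ therefore satisfies
\[
\eps\Phi\Phi^*\preceq\Phi(\im Z_\tau)\Phi^*\preceq a\eps\big(1-\tfrac1a\big)^{t-\tau}I,
\]
and the product $\Phi'$ for $Z'$ satisfies the same bound with $a'$. Finally, applying $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ twice gives
\[
Z_{k+1}-Z'_{k+1}=L_k(Z_k-Z'_k)(L'_k)^\top .
\]
Thus $Z_t-Z'_t=\Phi(Z_\tau-Z'_\tau)(\Phi')^\top$, and the estimate follows. The last claim holds because $\im Z\preceq\kappa I$ on $\cZ$.
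\end{proof}

For a complex square $X$ and a real symmetric $\Pi$, write $X\ll\Pi$ if $\begin{bsmallmatrix}\Pi&X\\X^*&\Pi\end{bsmallmatrix}\succeq0$. This relation is preserved by sums, direct sums and the maps $X\mapsto FXF^\top$ with real $F$, and it implies $\|X\|\le\|\Pi\|$. For $\Pi\succ0$, it is equivalent to $\|\Pi^{-1/2}X\Pi^{-1/2}\|\le1$.

\begin{lemma}\label{lem:dom}
Let $S\ll S_0$ and $Q\ll Q_0$, where $S_0^{-1}\succ Q_0\succ0$. Then $I-QS$ is invertible and $S(I-QS)^{-1}\ll(S_0^{-1}-Q_0)^{-1}$.
\end{lemma}
\begin{proof}
Applying the congruence with $S_0^{-1/2}$ to $S,S_0$ and that with $S_0^{1/2}$ to $Q,Q_0$, we may assume that $S_0=I$. Then $\|S\|\le1$ and $Q=N\Theta N$, where $N=Q_0^{1/2}$, $\|N\|<1$ and $\|\Theta\|\le1$. In particular, $\|QS\|<1$. Let $\Delta=(I-N^2)^{1/2}$ and, for any vector $x$, let $\eta=(I-QS)^{-1}\Delta x$. Since $\eta=\Delta x+N\Theta NS\eta$ and $\|[\,\Delta\ \ N\,]\|=1$, we have $\|\eta\|^2\le\|x\|^2+\|NS\eta\|^2$. Consequently,
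\[
\|\Delta S\eta\|^2=\|S\eta\|^2-\|NS\eta\|^2\le\|x\|^2 .
\]
This says that $\|\Delta S(I-QS)^{-1}\Delta\|\le1$, as required.
\end{proof}

\begin{lemma}\label{lem:key}
Let $V_\tau,\dots,V_T$ have margin $\mu$, and let $\eps\le\mu^3/16$. Then $\|V_t\|\le1/\mu$. The solution of \eqref{eq:ric} with $Z'_\tau=\omega I$ satisfies
\begin{equation}\label{eq:key1}
\tfrac{7\eps}{8}I\preceq\re Z'_t\preceq\tfrac1\mu I,\qquad\im Z'_t\preceq\tfrac{2\eps}{\mu^2}I
\end{equation}
for $\tau\le t\le T+1$ and, for $\tau\le t\le T$,
\begin{equation}\label{eq:key2}
V_t\ext{\re Z'_t}V_t^\top\preceq\ext{\re Z'_{t+1}}-\tfrac{3\eps}{4}I .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z_t(\zeta)$, $Q_t(\zeta)$ and $\Omega_t(\zeta)$ be given by \eqref{eq:ric} with a variable $\zeta$ in place of $\omega$ and with $Z_\tau(\zeta)=\zeta I$. We read $\Omega_t^{-1}$ as $\ext{Z_t}(I-Q_t\ext{Z_t})^{-1}$, which also makes sense for singular $Z_t$. Put $G_t(\zeta)=V_t\ext{Z_t(\zeta)}V_t^\top$.

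\emph{Step 1: $\zeta=\mu$.} We show by induction that $\Pi_t:=Z_t(\mu)$ is defined, that $\Pi_t\succeq\mu I$, and that
\begin{equation}\label{eq:dp}
x^\top\Pi_t^{-1}x=\min\{J_t\mid x_t=x\},
\end{equation}
where the minimum is over the solutions of \eqref{eq:aug}. This is clear for $t=\tau$. If it holds for some $t\le T$, then $z^\top\Omega_t(\mu)z$ is the minimum of $J_{t+1}$ subject to $z_t=z$ and $v_{t+1}=0$. By Definition~\ref{def:margin}, this is positive for $z\ne0$. Thus $\Omega_t(\mu)\succ0$ and $\Pi_{t+1}\succeq\mu I$. The least-squares identity
\[
\min_{F_tz+v=x}\big(z^\top\Omega_t(\mu)z+\|v\|^2/\mu\big)=x^\top\Pi_{t+1}^{-1}x
\]
completes the induction. Definition~\ref{def:margin} and \eqref{eq:dp} also give $\Pi_t\preceq\mu^{-1}I$.

\emph{Step 2: real $\zeta\in(0,\mu]$.} Since inversion reverses the order of positive definite matrices, induction gives
\begin{equation}\label{eq:real1}
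\zeta I\preceq Z_t(\zeta)\preceq\Pi_t,\qquad\Omega_t(\zeta)\succeq\Omega_t(\mu)+(\mu-\zeta)I .
\end{equation}
Drop the arguments for a moment. We have $\ext{Z}^{-1}\succeq\Omega+(1+\zeta)H^\top H$. For every real $\eta=(\eta_1,\eta_2)$, it follows that
\begin{align*}
\eta^\top G\eta&=\max_z\big(2\eta^\top Vz-z^\top\ext{Z}^{-1}z\big)\\
&\le\max_z\big(2\eta_1^\top Fz-z^\top\Omega z\big)\\
&\qquad+\max_y\big(2\eta_2^\top y-(1+\zeta)\|y\|^2\big).
\end{align*}
Evaluating the two maxima yields
\begin{equation}\label{eq:real2}
G_t(\zeta)\preceq\diag\big(Z_{t+1}(\zeta)-\zeta I,\ (1+\zeta)^{-1}I\big).
\end{equation}
In particular, $\mu V_tV_t^\top\preceq G_t(\mu)\preceq\mu^{-1}I$. Hence $\|V_t\|\le1/\mu$, and $Z'$ is well defined by Lemma~\ref{lem:filter}.

\emph{Step 3: complex $|\zeta|\le\mu$.} We have $\zeta I\ll\mu I$ and $Q_t(\zeta)\ll Q_t(\mu)$. Suppose that $Z_t(\zeta)\ll\Pi_t$. By Step~1, Lemma~\ref{lem:dom} applies with $S_0=\ext{\Pi_t}$ and $Q_0=Q_t(\mu)$. It shows that $Z_{t+1}(\zeta)$ is defined and that $Z_{t+1}(\zeta)\ll\Pi_{t+1}$. By induction this holds for all $t$, and therefore also $G_t(\zeta)\ll G_t(\mu)$. Thus $Z_t(\cdot)$ and $G_t(\cdot)$ are rational functions with real coefficients, which have no poles and norm at most $1/\mu$ on the disc $|\zeta|\le\mu$.

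\emph{Step 4: $\zeta=\omega$.} Let $\Psi$ be either of these functions. By Cauchy's estimate, $\Psi(\zeta)=\sum_j\Psi_j\zeta^j$ with real matrices $\Psi_j$ of norm at most $\mu^{-1-j}$. Put $r=\eps/\mu\le1/16$. The number $|\re(1+\ii)^j-1|$ is zero for $j=0,1$, one for $j=2$, and at most $2^j$ for $j\ge3$. Therefore
\begin{align*}
\|\re\Psi(\omega)-\Psi(\eps)\|&\le\frac1\mu\Big(r^2+\sum_{j\ge3}(2r)^j\Big)\le\frac{2\eps^2}{\mu^3}\le\frac\eps8,\\
\|\im\Psi(\omega)\|&\le\frac1\mu\sum_{j\ge1}(\sqrt2r)^j\le\frac{2\eps}{\mu^2}.
\end{align*}
Since $Z'_t=Z_t(\omega)$, $Z_t(\eps)\succeq\eps I$ and $\|Z_t(\omega)\|\le1/\mu$, this proves \eqref{eq:key1}. Finally, \eqref{eq:real2} at $\zeta=\eps$ and $(1+\eps)^{-1}\le1-\frac{7\eps}{8}$ give
\begin{align*}
V_t\ext{\re Z'_t}V_t^\top&=\re G_t(\omega)\preceq G_t(\eps)+\tfrac\eps8I\\
&\preceq\diag\big(Z_{t+1}(\eps)-\tfrac{7\eps}{8}I,\ (1-\tfrac{3\eps}{4})I\big).
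\end{align*}
Together with $Z_{t+1}(\eps)\preceq\re Z'_{t+1}+\frac\eps8I$, this is \eqref{eq:key2}.
\end{proof}

\end{document}
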